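# Last-iterate rates for the alternating directions based contraction method: an exact threshold and an asymptotically sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating directions based contraction (ADBC) method of He, Tao, Xu and Yuan corrects a multi-block ADM sweep with a dynamically computed step size and a relaxation factor $\gamma\in(0,2)$. Its convergence theorem gives no rate. Assuming only a saddle point and solvable subproblems, we study the best exponent $\epsilon^*$ in a dimension-free bound $O(k^{-\epsilon})$ for the squared residual of the last iterate. Let $\kappa$ be the condition number of the step size rule. We prove that $\epsilon^*$ is always positive, that $\epsilon^*=1$ if and only if $\gamma\kappa\le2$, and that for fixed $\gamma$ and $\kappa\to\infty$,
$$\epsilon^*=\frac{\ln(2/\gamma)}{\ln\kappa-\ln\ln\kappa+O(\ln\ln\ln\kappa)}.$$
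For Gaussian back substitution with the dynamic step size, which requires full column rank, the same expansion holds with $\kappa$ replaced by the number of blocks. The lower bounds are realized by convex programs whose dimension grows with the iteration count.

**Keywords:** Alternating direction method, separable convex programming, contraction method, Gaussian back substitution, last-iterate rate

## 1 Introduction

We consider the linearly constrained convex program with $m\ge2$ separable parts
$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$
where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $A_i\in\mathbb R^{l\times n_i}$, and $\mathcal X_i$ is closed and convex. For $m=2$, a standard solver is the alternating direction method (ADM) [2]. Its direct extension to $m\ge3$ may diverge [1].

The ADBC method [5] uses the extended ADM sweep as a prediction. It then takes a step of length $\gamma\alpha_k^*$ in a metric $G$ chosen by the user, where $\alpha_k^*$ is a ratio of two quadratic forms in the current residual. The main result of [5], Theorem 3.4, states that the iterates are bounded, that a squared residual $\varphi_k$ tends to zero, and that cluster points of the predictors are solutions. It also gives convergence under a rank condition. One choice of $G$ yields the ADM with Gaussian back substitution [6], in its version with a dynamic step size.

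The contraction inequality of [5] implies $\min_{i\le k}\varphi_i=O(1/k)$. Ergodic and nonergodic complexity bounds for substitution schemes were developed in [7], and a general theory of projection corrections is given in [3]. The $O(1/k)$ estimates known to us for $\varphi_k$ itself rest on monotonicity of a residual, as in [8], and so they restrict the step size. The closest result is that of Latafat and Patrinos [10]. For a splitting method with a dynamic step of the same type, they obtain $O(1/k)$ under a restriction that corresponds to $\gamma\kappa\le2$. Here $\kappa$ is the quotient of the extreme values of the ratio defining $\alpha_k^*$. For Gaussian back substitution $\kappa$ can equal $m+1$, and then the restriction excludes the whole range $\gamma\in[1,2)$ recommended in [5]. Faster rates are available for modified iterations with anchoring or momentum [13, 14].

This paper concerns the unmodified method, for every $G$ and every $\gamma\in(0,2)$. We assume that a saddle point exists and that the subproblems are solvable, and we prove the following.

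1. Without any rank condition, $\varphi_k=O(k^{-\epsilon_0})$ with an explicit constant, where
$$\epsilon_0=\frac{\ln(2/\gamma)}{1+\ln(2\kappa/\gamma)}.\tag{1.2}$$
Thus the exponent deteriorates only logarithmically in $\kappa$ (Theorem 2.1).
2. Over all problems and all dimensions, the optimal exponent equals $1$ exactly when $\gamma\kappa\le2$. For fixed $\gamma$ and large $\kappa$ it has the expansion stated in the abstract (Theorem 3.3).
3. For Gaussian back substitution, with $A_2,\dots,A_m$ of full column rank, the same expansion holds with $m$ in place of $\kappa$. If $m\ge3$ and $\gamma(m+2)>6$, the dimension-free $O(1/k)$ rate fails (Theorem 3.3).

The upper bound compares the iterates with an auxiliary sequence started at an earlier iterate. Comparing two discretizations of a monotone flow is a classical idea [9], and earlier iterates serve as reference points in [12]. The logarithmic exponent comes from keeping two different norms in this comparison and integrating over all residual levels. The lower bounds superpose slow rotations. A single rotation is the known worst case of the proximal point method [4].

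Section 2 proves the convergence rate, and Section 3 proves its sharpness. Section 4 discusses the scope of the results, and Section 5 concludes.

## 2 The convergence rate

### 2.1 Algorithm

Let $H$ and $G$ be symmetric positive definite, and let $\gamma\in(0,2)$. Write $w=(x_1,\dots,x_m,\lambda)$ and $v=(x_2,\dots,x_m,\lambda)$. Define
$$M=\begin{pmatrix}A_2^THA_2&&&\\ \vdots&\ddots&&\\ A_m^THA_2&\cdots&A_m^THA_m&\\ 0&\cdots&0&H^{-1}\end{pmatrix}.$$
For $r=(r_2,\dots,r_m,r_\lambda)$, put
$$\begin{aligned}\varphi(r)&=r^TMr+r_\lambda^T\sum_{j\ge2}A_jr_j\\&=\frac12\Big(\sum_{j\ge2}\|A_jr_j\|_H^2+\|r_\lambda\|_{H^{-1}}^2\Big)+\frac12\Big\|\sum_{j\ge2}A_jr_j+H^{-1}r_\lambda\Big\|_H^2.\end{aligned}\tag{2.1}$$

**The $k$-th iteration of the ADBC method [5].**

*Step 1 (ADM step).* For $i=1,\dots,m$, choose
$$\tilde x_i^k\in\operatorname*{Argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac12\Big\|\sum_{j<i}A_j\tilde x_j^k+A_ix_i+\sum_{j>i}A_jx_j^k-b\Big\|_H^2\Big\}.$$
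Then set $\tilde\lambda^k=\lambda^k-H(\sum_jA_j\tilde x_j^k-b)$.

*Step 2 (contractive step).* With $r^k=v^k-\tilde v^k$ and $\varphi_k=\varphi(r^k)$, set
$$v^{k+1}=v^k-\alpha_kG^{-1}Mr^k,\qquad\alpha_k=\gamma\alpha_k^*,\qquad\alpha_k^*=\frac{\varphi_k}{\|Mr^k\|_{G^{-1}}^2}.\tag{2.2}$$

Throughout, we assume that the set $\mathcal W^*$ of saddle points of the Lagrangian is nonempty, and that the ADM step can be carried out from every $v$. Both properties are also used in [5]. Let $\mathcal V^*$ consist of the $v$-parts of the points of $\mathcal W^*$, and put $R=\inf_{v^*\in\mathcal V^*}\|v^0-v^*\|_G$.

By forward substitution, $Mr=0$ if and only if $r_\lambda=0$ and all $A_jr_j=0$. By (2.1), this is equivalent to $\varphi(r)=0$. Hence the numbers
$$\mu=\min_{Mr\ne0}\frac{\varphi(r)}{\|Mr\|_{G^{-1}}^2},\qquad L=\max_{Mr\ne0}\frac{\varphi(r)}{\|Mr\|_{G^{-1}}^2},\qquad\kappa=\frac L\mu\tag{2.3}$$
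are positive and finite, and $\mu\le\alpha_k^*\le L$. If $\varphi_k=0$, we set $\alpha_k^*=\mu$, so that $v^{k+1}=v^k$.

**Remark 2.1.** Let $A_2,\dots,A_m$ have full column rank, and let $M_0$ be the block diagonal part of $M$. *Gaussian back substitution* is the choice $G=MM_0^{-1}M^T$. Then $\|Mr\|_{G^{-1}}^2=r^TM_0r$, and (2.1) gives
$$\tfrac12\le\mu\le L\le\tfrac{m+1}2,\qquad\kappa\le m+1.$$
When $A_i=H=I$, this is the choice $G=MM^T$ recommended in [5, Remark 2.4].

### 2.2 The optimality characterization

Let $\Theta_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$. A point $w^*$ belongs to $\mathcal W^*$ if and only if $A_i^T\lambda^*\in\partial\Theta_i(x_i^*)$ for all $i$ and $\sum_iA_ix_i^*=b$. Similarly, $\tilde w$ is an output of the ADM step from $v$ if and only if, with $r=v-\tilde v$,
$$A_i^T\hat\lambda_i\in\partial\Theta_i(\tilde x_i)\quad(1\le i\le m),\qquad\sum_iA_i\tilde x_i-b=H^{-1}r_\lambda,\tag{2.4}$$
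where $\hat\lambda_i=\tilde\lambda-H\sum_{j>i}A_jr_j$.

Put $D(v)=G^{-1}M(v-\tilde v)$. On the range of $G^{-1}M$, the formula $|G^{-1}Mr|^2=\varphi(r)$ defines a Euclidean norm, and
$$\mu\|d\|_G^2\le|d|^2\le L\|d\|_G^2.\tag{2.5}$$
The next lemma is the two-point form of [5, Theorem 3.2].

**Lemma 2.1.** *The map $D$ is single-valued and Lipschitz continuous, vanishes on $\mathcal V^*$, and satisfies*
$$\langle D(v)-D(v'),v-v'\rangle_G\ge|D(v)-D(v')|^2\quad\text{for all }v,v'.\tag{2.6}$$

**Proof.** Let $\Delta$ denote differences between two executions of the ADM step. We have $\hat\lambda_i=\hat\lambda_1+H\sum_{j=2}^iA_jr_j$. Hence (2.4) and the monotonicity of $\partial\Theta_i$ give
$$\begin{aligned}0\le\sum_i(A_i\Delta\tilde x_i)^T\Delta\hat\lambda_i&=\Delta\tilde v^TM\Delta r-\Delta r_\lambda^T\sum_{j\ge2}A_j\Delta r_j\\&=\Delta v^TM\Delta r-\varphi(\Delta r).\end{aligned}\tag{2.7}$$
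Taking $\Delta v=0$ shows that $D$ is single-valued. Then (2.7) is (2.6), which together with (2.5) gives Lipschitz continuity. Finally, any $w^*\in\mathcal W^*$ is an output from $v^*$, so $D(v^*)=0$. □

### 2.3 Contractive properties

Write $\rho_k=\|D(v^k)\|_G$, so that $\varphi_k=\alpha_k^*\rho_k^2$. If $D(z)=0$, then (2.2) and (2.6) give the contraction inequality of [5]:
$$\|v^{k+1}-z\|_G^2\le\|v^k-z\|_G^2-(2-\gamma)\alpha_k\varphi_k.\tag{2.8}$$
Consequently, with $c_0=\gamma(2-\gamma)\mu^2$,
$$c_0\sum_{k\ge0}\rho_k^2\le(2-\gamma)\sum_{k\ge0}\alpha_k\varphi_k\le R^2.\tag{2.9}$$

We need an analogue of (2.8) for reference points whose residual is small but nonzero. These points will be moved by two standard operations.

**Lemma 2.2.** *Let $u$ be any point.*

1. *If $0\le t\le2\mu$, then $\|D(u-tD(u))\|_G\le\|D(u)\|_G$.*
2. *If $\sigma\ge0$, there is a $z$ with $z+\sigma D(z)=u$, and $\|D(z)\|_G\le\|D(u)\|_G$.*

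**Proof.** The cases $t=0$ and $\sigma=0$ are trivial. Put $e=D(u-tD(u))-D(u)$. By (2.6), $-t\langle e,D(u)\rangle_G\ge\mu\|e\|_G^2$. Hence $2\langle e,D(u)\rangle_G+\|e\|_G^2\le0$, which is assertion 1.

Since $D$ is continuous and monotone on the whole space, $I+\sigma D$ is onto by Minty's theorem [11]. Monotonicity gives $\langle D(u)-D(z),D(z)\rangle_G\ge0$, and assertion 2 follows. □

For $y\in[0,1]$, define
$$h_k(y)=2\big(\sqrt{\alpha_k^*-\mu}-y\sqrt{L-\mu}\big)_+^2+(2\mu-\alpha_k)_+(1-y)^2-(\alpha_k-2\mu)_+,$$
where $t_+=\max\{t,0\}$. This function is nonincreasing, and
$$h_k(0)=(2-\gamma)\alpha_k^*,\qquad|h_k'|\le4L.\tag{2.10}$$

**Lemma 2.3.** *If $\|D(u)\|_G\le y\rho_k$ with $y\in[0,1]$, then there is a point $u^+$ such that $\|D(u^+)\|_G\le\|D(u)\|_G$ and*
$$\|v^{k+1}-u^+\|_G^2\le\|v^k-u\|_G^2-\alpha_k\rho_k^2h_k(y).\tag{2.11}$$

**Proof.** Write $\alpha=\alpha_k$, $d=D(v^k)$ and $\sigma=(\alpha-2\mu)_+$. Choose $z$ with $z+\sigma g=u$, where $g=D(z)$, and set
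$$u^+=u-\alpha g=z-(\alpha-\sigma)g.$$
Since $0<\alpha-\sigma\le2\mu$, Lemma 2.2 gives $\|D(u^+)\|_G\le\|g\|_G\le\|D(u)\|_G$.

By (2.5), $[e]=(|e|^2-\mu\|e\|_G^2)^{1/2}$ is a seminorm. Applying (2.6) to $v^k$ and $z$, we obtain
$$\begin{aligned}\frac{\|v^{k+1}-u^+\|_G^2-\|v^k-u\|_G^2}{\alpha}&\le-2|d-g|^2+2\sigma\langle d-g,g\rangle_G+\alpha\|d-g\|_G^2\\&=-2[d-g]^2-(2\mu-\alpha)_+\|d-g\|_G^2+\sigma(\rho_k^2-\|g\|_G^2).\end{aligned}$$
Now $[d]=\rho_k\sqrt{\alpha_k^*-\mu}$, $[g]\le y\rho_k\sqrt{L-\mu}$ and $\|d-g\|_G\ge(1-y)\rho_k$. The triangle inequality for $[\cdot]$ gives (2.11). □

We call $\epsilon\in(0,1)$ *admissible* for $(\gamma,\kappa)$ if, with $p=2\epsilon/(1-\epsilon)$,
$$(\kappa-1)\Big(\gamma t-\frac{4\,t^{1+p/2}}{(p+1)(p+2)}\Big)\le2-\gamma\qquad\text{for all }t\in[0,1].\tag{2.12}$$
Admissibility is preserved when $\kappa\ge1$ is decreased. From now on, $\chi=\ln(2/\gamma)$.

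**Lemma 2.4.** *If $\xi>0$ and $\xi e^\xi\ge e^2(\kappa-1)$, then $\epsilon=\chi/(\chi+\xi)$ is admissible. In particular, the number $\epsilon_0$ in (1.2) is admissible.*

**Proof.** Here $p=2\chi/\xi$. The maximum over $t\ge0$ of the large bracket in (2.12) is
$$\gamma\epsilon\Big(\frac{\gamma(p+1)}2\Big)^{2/p}\le\gamma\epsilon\,e^{2-\xi}\le\frac{(2-\gamma)e^2}{\xi e^\xi}.$$
We used $(1+p)^{1/p}\le e$, $\epsilon\le\chi/\xi$ and $\gamma\chi\le2-\gamma$. This proves the first claim.

For $\xi=1+\ln\kappa$, the inequality $\ln\kappa\ge2-e/\kappa$ gives $\xi e^\xi\ge e(3\kappa-e)\ge e^2(\kappa-1)$. □

**Lemma 2.5.** *If $\epsilon$ is admissible, then $\int_0^{\bar y}h_k(y)\,py^{p-1}dy\ge0$ for all $k$ and all $\bar y\in[0,1]$.*

**Proof.** Since $h_k$ is nonincreasing, it suffices to treat $\bar y=1$. If $\alpha_k\le2\mu$, then $h_k\ge0$. Otherwise write $\alpha_k^*=\mu+(L-\mu)t$ with $t\in[0,1]$. The integral equals
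$$\frac{4(L-\mu)t^{1+p/2}}{(p+1)(p+2)}-\gamma(L-\mu)t+(2-\gamma)\mu,$$
which is nonnegative by (2.12). □

### 2.4 Convergence

**Theorem 2.1.** *Suppose that (1.1) has a saddle point and that the ADM step is solvable from every input. For any symmetric positive definite $H,G$ and any $\gamma\in(0,2)$, the ADBC method has the following properties.*

1. *For every admissible $\epsilon$, in particular for $\epsilon=\epsilon_0$, and every $k\ge0$,*
$$\varphi_k\le\frac{4\kappa R^2}{\gamma(2-\gamma)\mu}\left(\frac{16\kappa^2}{(2-\gamma)^2(k+1)}\right)^{\epsilon}.\tag{2.13}$$
2. *If $\gamma\kappa\le2$, then $\varphi_k\le\dfrac{\kappa R^2}{\gamma(2-\gamma)\mu(k+1)}$.*
3. *The sequence $\{v^k\}$ converges, and every cluster point of $\{\tilde w^k\}$ lies in $\mathcal W^*$. There is a $\bar w\in\mathcal W^*$ such that $\tilde\lambda^k\to\bar\lambda$ and $A_i\tilde x_i^k\to A_i\bar x_i$ for all $i$.*

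The new assertion is the first one. The other two follow by standard arguments; compare [5, 10].

**Proof.** *Assertion 1.* Fix $k$ with $\rho_k>0$. Then $\rho_i>0$ for all $i\le k$. Put $\underline\rho_i=\min_{i\le j\le k}\rho_j$ and $\eta=(2-\gamma)/(8\kappa)$. For $0<s\le\eta\rho_k$, define
$$\Psi(s)=\sum_{i\le k:\ \underline\rho_i>s}\alpha_i\rho_i^2\,h_i(s/\rho_i).$$
We estimate $\int_0^{\eta\rho_k}\Psi(s)\,ps^{p-1}ds$ from both sides.

If $s<\underline\rho_0$, then (2.9) and (2.10) give $\Psi(s)\le(2-\gamma)\sum_i\alpha_i\varphi_i\le R^2$.

If $s\ge\underline\rho_0$, let $j$ be the last index up to $k$ with $\rho_j\le s$. Then $j<k$, and the sum defining $\Psi(s)$ runs over $j<i\le k$. Start from $u=v^j$ and apply Lemma 2.3 successively for $i=j+1,\dots,k$, with $y=s/\rho_i$. This is allowed because the residual of the reference point never exceeds $s$. The inequalities telescope to
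$$\Psi(s)\le\|v^{j+1}-v^j\|_G^2\le\gamma^2L^2\eta^2\rho_k^2\le\tfrac14c_0\rho_k^2.$$
Hence the integral is at most $R^2\underline\rho_0^{\,p}+\frac14c_0\rho_k^2(\eta\rho_k)^p$.

On the other hand, the index $i$ contributes
$$\alpha_i\rho_i^{p+2}\int_0^{y_i}h_i(y)\,py^{p-1}dy,\qquad y_i=\frac{\min\{\underline\rho_i,\eta\rho_k\}}{\rho_i}\le1,$$
which is nonnegative by Lemma 2.5. By (2.10), $h_k\ge(2-\gamma)\mu/2$ on $[0,\eta]$. So the index $k$ alone contributes at least $\frac12c_0\rho_k^2(\eta\rho_k)^p$.

Comparing the two estimates gives
$$\rho_k^{p+2}\le\frac{4R^2}{c_0}\Big(\frac{\underline\rho_0}{\eta}\Big)^p.$$
By (2.9), $\underline\rho_0^2\le R^2/(c_0(k+1))$. Since $\epsilon=p/(p+2)$, we obtain
$$\rho_k^2\le\frac{4R^2}{c_0}\big(4\eta^2(k+1)\big)^{-\epsilon}.$$
Now (2.13) follows from $\varphi_k\le L\rho_k^2$.

*Assertion 2.* Here $\alpha_k\le\gamma L\le2\mu$, so $\rho_k$ is nonincreasing by Lemma 2.2. The claim follows from (2.9).

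*Assertion 3.* By (2.8), (2.9) and the continuity of $D$, the sequence $\{v^k\}$ has a cluster point $v^\infty$ with $D(v^\infty)=0$. Taking $z=v^\infty$ in (2.8) shows that $v^k\to v^\infty$.

Let $\bar w$ be an ADM output from $v^\infty$. By (2.1) and (2.4), we have $\bar w\in\mathcal W^*$, $\bar\lambda=\lambda^\infty$ and $A_i\bar x_i=A_ix_i^\infty$ for $i\ge2$. The remaining claims follow from $\varphi_k\to0$, (2.1), (2.4) and the closedness of the graphs of $\partial\Theta_i$. □

**Remark 2.2.** The proof allows $R$ to be replaced by the distance to any zero of $D$. Applying (2.13) from the starting point $v^{\lfloor k/2\rfloor}$ and using $v^k\to v^\infty$ gives $\varphi_k=o(k^{-\epsilon})$ on each fixed problem.

## 3 Sharpness of the rate

Let $\epsilon^*(\gamma,\kappa)$ be the supremum of all $\epsilon$ for which a bound
$$\mu\varphi_k\le CR^2(k+1)^{-\epsilon}\qquad(k\ge0)$$
holds, with one constant $C$, for all runs satisfying the assumptions of Theorem 2.1 with $L/\mu\le\kappa$. The factor $\mu$ makes this definition invariant under scaling of $G$. Define $\epsilon_m^*(\gamma)$ in the same way for all runs of Gaussian back substitution with $m$ blocks.

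We first construct slow trajectories of an abstract recursion. We then realize them exactly as runs of the ADBC method. In this section $\dagger$ denotes the conjugate transpose, and unmarked norms are Euclidean.

### 3.1 Construction of slow trajectories

For $\epsilon\in(0,1)$, put
$$\mathcal I(f)=\int_0^\infty s^{-\epsilon}\big(\gamma f'(s)-(2-\gamma)f(s)\big)\,ds.$$
We call $\epsilon$ an *obstruction* for $(\gamma,\kappa)$ if there are $a_-\in(0,1)$, $a_+>0$ and $s_0>0$ such that
$$\frac{1+a_+}{1-a_-}<\kappa\quad\text{and}\quad\mathcal I(f)>0,\qquad\text{where }f(s)=\begin{cases}e^{a_+(s-s_0)},&0\le s\le s_0,\\e^{-a_-(s-s_0)},&s\ge s_0.\end{cases}\tag{3.1}$$
The function $f$ will model the squared residual of one rotating component, read backwards in time.

**Lemma 3.1.** *Under (3.1), there are a complex matrix $B$ and a vector $y_0$ with the following properties. All eigenvalues of $B$ have negative real part,*
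$$-a_-I\preceq B+B^\dagger\preceq a_+I,$$
*and the function $\hat f(s)=\|e^{sB}y_0\|^2$ satisfies $\mathcal I(\hat f)>0$.*

**Proof.** For large $T$, define $c>0$ by $e^{-cT}=f(T)/f(0)$. Extend $f|_{[0,T]}$ to a continuous function $f_T$ on $\mathbb R$ by $f_T(s+T)=e^{-cT}f_T(s)$. Then $f_T'/f_T\in\{a_+,-a_-\}$ outside a discrete set. The interval $[T,\infty)$ contributes $O(\sum_{j\ge1}e^{-jcT})$ to $\mathcal I(f_T)$, and this tends to zero as $T\to\infty$. So we can fix $T$ with $\mathcal I(f_T)>0$.

Consider the span of the functions $e^{(c/2+2\pi\mathrm ij/T)t}$, $|j|\le n$, with the inner product $\int_{-T/2}^{T/2}y\bar zf_T\,dt$. The integrand is $T$-periodic. The operator $By=-y'$ acts on this space, and its eigenvalues have real part $-c/2$. Integration by parts gives
$$2\operatorname{Re}\langle By,y\rangle=\int_{-T/2}^{T/2}|y|^2f_T'\,dt,$$
which proves the bounds on $B+B^\dagger$.

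Take $y_0(t)=(T(2n+1))^{-1/2}e^{ct/2}\sum_{|j|\le n}e^{2\pi\mathrm ijt/T}$. Then $|y_0(t)|^2=e^{ct}\mathcal F_n(t)$, where $\mathcal F_n$ is a Fejér kernel of mass one. Since $e^{sB}y_0=y_0(\cdot-s)$, periodicity gives
$$\hat f(s)=\int_{-T/2}^{T/2}\mathcal F_n(t)e^{ct}f_T(t+s)\,dt,\qquad\mathcal I(\hat f)=\int_{-T/2}^{T/2}\mathcal F_n(t)e^{ct}\,\mathcal I(f_T(t+\cdot))\,dt.$$
The function $t\mapsto\mathcal I(f_T(t+\cdot))$ is continuous by dominated convergence. Hence $\mathcal I(\hat f)\to\mathcal I(f_T)$ as $n\to\infty$. Fix a large $n$ and pass to an orthonormal basis. □

For $\alpha>0$ and small $\omega>0$, define
$$Z_\omega=\alpha\big(I-e^{\mathrm i\omega}e^{-\omega^2B}\big)^{-1}.$$
Apply the expansion $(1-e^{-\zeta})^{-1}=\zeta^{-1}+\frac12+O(\zeta)$ to $\zeta=-\mathrm i\omega(I+\mathrm i\omega B)$. This gives
$$Z_\omega=\alpha\Big(\frac{\mathrm i}\omega I+\frac12I+B\Big)+O(\omega).\tag{3.2}$$
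So the Hermitian part $P_\omega$ of $Z_\omega$ converges, as $\omega\to0$, to
$$P=\frac\alpha2(I+B+B^\dagger),\qquad\frac\alpha2(1-a_-)I\preceq P\preceq\frac\alpha2(1+a_+)I.\tag{3.3}$$

The next lemma superposes many frequencies $\omega$. One additional scalar component is tuned so that the dynamic step size equals $\alpha$ exactly.

**Lemma 3.2.** *Assume (3.1). Let $\alpha>0$ and $0<\nu<\alpha/2$, and let $\omega_0>0$ be small. There is a $c>0$ such that for every $K\ge1$ one can find*

- *frequencies $\omega_1,\dots,\omega_N\in(0,\omega_0]$,*
- *vectors $d^k$ and real numbers $z_k,\delta_k$ for $0\le k\le K$, and*
- *an increasing homeomorphism $J$ of $\mathbb R$ with $J(0)=0$,*

*for which, with $Z=\bigoplus_jZ_{\omega_j}$ and $u^k=Zd^k$,*
$$u^{k+1}=u^k-\alpha d^k,\qquad z_{k+1}=z_k-\alpha\delta_k\qquad(k<K),\tag{3.4}$$
$$z_k-\nu\delta_k=J(\delta_k),\qquad\gamma\big(\operatorname{Re}\langle Zd^k,d^k\rangle+\nu\delta_k^2\big)=\alpha\big(\|d^k\|^2+\delta_k^2\big)\qquad(k\le K),\tag{3.5}$$
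$$\delta_K^2\ge cK^{-\epsilon}\big(\|u^0\|^2+z_0^2\big)>0.\tag{3.6}$$

**Proof.** *The rotating components.* Let $q$ be a large integer, to be fixed independently of $K$. Put $y(s)=e^{sB}y_0$ and
$$N=K+q^2,\qquad\omega_j^2=\frac j{qN},\qquad c_j^2=\frac{\omega_j^{-2\epsilon}}{qN}\qquad(1\le j\le N).$$
Let the $j$-th component of $d^k$ be $c_je^{\mathrm ik\omega_j}y((N-k)\omega_j^2)$. Passing from $k$ to $k+1$ multiplies this component by $e^{\mathrm i\omega_j}e^{-\omega_j^2B}$. This gives the first equation in (3.4).

For real $\tau\in[q^2,N]$, define
$$\beta(\tau)=\sum_jc_j^2\,y(\tau\omega_j^2)^\dagger(\gamma P_{\omega_j}-\alpha I)\,y(\tau\omega_j^2).$$
Then $\beta(N-k)=\gamma\operatorname{Re}\langle Zd^k,d^k\rangle-\alpha\|d^k\|^2$. Also put
$$\psi=y^\dagger(\gamma P-\alpha I)y=\frac\alpha2\big(\gamma\hat f'-(2-\gamma)\hat f\big),\qquad I_0=\int_0^\infty s^{-\epsilon}\psi(s)\,ds>0.$$

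Let $h=\tau/(qN)$. Then $h\le1/q$ and $Nh\ge q$. Moreover $P_{\omega_j}=P+O(q^{-1/2})$, and $y$ and $y'$ decay exponentially. Therefore, as $q\to\infty$,
$$\begin{aligned}\tau^{1-\epsilon}\beta(\tau)&=\sum_{j=1}^Nh(jh)^{-\epsilon}\psi(jh)+O(q^{-1/2})\ \longrightarrow\ I_0,\\\tau^{2-\epsilon}\beta'(\tau)&=\sum_{j=1}^Nh(jh)^{1-\epsilon}\psi'(jh)+O(q^{-1/2})\ \longrightarrow\ -(1-\epsilon)I_0.\end{aligned}\tag{3.7}$$
Indeed, the step functions of both Riemann sums are dominated by a fixed function $Cs^{-\epsilon}e^{-c's}$, and the second limit is evaluated by parts. The convergence uses only $h\to0$ and $Nh\to\infty$, so it is uniform in $K$ and $\tau$.

*The scalar component.* Since $\alpha>\gamma\nu$, for large $q$ we may define
$$g(\tau)=\Big(\frac{\beta(\tau)}{\alpha-\gamma\nu}\Big)^{1/2},\qquad g_k=g(N-k).$$
By (3.7), there is a constant $g_*>0$ such that, uniformly,
$$g(\tau)=g_*\tau^{(\epsilon-1)/2}(1+o(1)),\qquad g'(\tau)=-\tfrac{1-\epsilon}2g_*\tau^{(\epsilon-3)/2}(1+o(1)).$$
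Hence $g_k$ is strictly increasing, $g_1/g_0\to1$, and $(g_{k+2}-g_k)/(g_{k+1}-g_k)\to2$ uniformly. Because $\nu<\alpha/2$, we can fix a large $q\ge\omega_0^{-2}$ such that, for every $K$,
$$\nu g_1<\tfrac\alpha2g_0,\qquad\nu(g_{k+2}-g_k)<\alpha(g_{k+1}-g_k)\quad(k\le K-2).$$

Set $\delta_k=(-1)^kg_k$ and $z_0=\alpha g_0/2$, and define $z_k$ by (3.4). The second equation in (3.5) holds by the definition of $g$. The numbers $\tilde z_k=z_k-\nu\delta_k$ satisfy $\tilde z_1<0<\tilde z_0$ and
$$(-1)^k(\tilde z_{k+2}-\tilde z_k)=\alpha(g_{k+1}-g_k)-\nu(g_{k+2}-g_k)>0.$$
Thus the points $(\delta_k,\tilde z_k)$ and $(0,0)$ are strictly ordered in the same way in both coordinates. Piecewise linear interpolation, continued with slope one, gives $J$.

*The final estimate.* With $q$ fixed, $\delta_K^2=g(q^2)^2$ is bounded away from zero and $z_0$ is bounded, both uniformly in $K$. By (3.2),
$$\|u^0\|^2\le C\sum_jc_j^2\omega_j^{-2}=C(qN)^\epsilon\sum_{j=1}^Nj^{-1-\epsilon}=O(K^\epsilon).$$
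This proves (3.6). □

### 3.2 The case with two separable parts

**Theorem 3.1.** *Let $\epsilon$ be an obstruction for $(\gamma,\kappa)$. There is a $c>0$ such that, for every $K\ge1$, some run of the ADBC method with $m=2$, with $A_1,A_2$ of full column rank, and with $L/\mu=\kappa$ satisfies*
$$\mu\varphi_K\ge cR^2K^{-\epsilon}>0.\tag{3.8}$$

**Proof.** Choose $0<\mu<(1-a_-)/2$ such that $L=\kappa\mu>(1+a_+)/2$. Apply Lemma 3.2 with $\alpha=1$ and $\nu=\mu$, and regard $Z$ as a real matrix of order $2n$. If $\omega_0$ is small, then by (3.2) and (3.3) the symmetric part of $Z$ lies between $\mu I$ and $LI$, and all singular values of its skew part are at least $L$. Normalizing the symmetric part to $I$ shows that $Z$ is congruent to a direct sum of $n$ matrices
$$Q_\sigma=\begin{pmatrix}1&-\sigma\\\sigma&1\end{pmatrix},\qquad\sigma\ge1.$$

*The linear part.* Consider the elementary problem with $\mathcal X_1=\mathcal X_2=\mathbb R$, zero objective, $A_1=(t,1)^T$, $A_2=(1,0)^T$, $b=0$ and $H=I$. Here $M=I$. With $v=(x_2,\lambda_1,\lambda_2)$, conditions (2.4) read
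$$v=Y_tr,\qquad Y_t=\begin{pmatrix}1&1&-t\\0&1&0\\t&0&1\end{pmatrix},$$
and $\varphi(r)=r^TY_tr$. The symmetric part of $Y_t$ is positive definite with determinant $3/4$, and $\det Y_t=1+t^2$. Hence $Y_t$ is congruent to $Q_\sigma\oplus(1)$, where $1+\sigma^2=\frac43(1+t^2)$. Every $\sigma\ge1$ occurs in this way.

A direct sum of $n$ elementary problems therefore gives $v=Yr$, where $Y=X^T(Z\oplus LI_n)X$ for an invertible matrix $X$. Choose $G=(X^TX)^{-1}$. In the coordinates $X^{-T}v$, the $G$-norm is Euclidean and $D(v)$ is represented by $Xr$. Moreover,
$$X^{-T}v=(Z\oplus LI_n)Xr,\qquad\varphi(r)=(Xr)^T(Z\oplus LI_n)Xr.$$
In particular, the state $(u^k,0)$ has direction $(d^k,0)$.

*The scalar part.* Append to the first block a free scalar variable $\xi$ with objective $\int_0^\xi J$ and the constraint $\xi=0$. Give the new row the entry $\mu$ in $H$, and its multiplier the entry $1$ in $G$. If this multiplier equals $z_k$, the subproblem is $J(\tilde\xi)+\mu\tilde\xi=z_k$, so $\tilde\xi=\delta_k$ by (3.5). The new component of $D$ is then $\delta_k$, and it contributes $\mu\delta_k^2$ to $\varphi$.

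For the combined problem, the constants in (2.3) are exactly $\mu$ and $L$, and the origin is a saddle point. Start at $(u^0,0,z_0)$. By induction, (3.5) gives $\alpha_k=1$, and (3.4) shows that the $k$-th state is $(u^k,0,z_k)$. Finally, $R^2\le\|u^0\|^2+z_0^2$ and $\varphi_K\ge\mu\delta_K^2$, so (3.6) gives (3.8). □

**Remark 3.1.** Use only the linear part of this construction, with $Z=Q_{\sqrt K}$ and $\mu=L=1$. Then $\alpha_k=\gamma$, $\varphi_0=R^2/(K+1)$, and
$$\frac{\varphi_{k+1}}{\varphi_k}=\frac{K+(1-\gamma)^2}{K+1}.$$
Hence $\varphi_K\ge R^2/(e(K+1))$, and $\epsilon^*(\gamma,\kappa)\le1$ for all $\gamma$ and $\kappa$. This is the rotation example of [4].

### 3.3 The case of Gaussian back substitution

The metric is now prescribed, so the trajectories must be realized through the problem data alone.

**Theorem 3.2.** *Let $m\ge3$, and let $\epsilon$ be an obstruction for $(\gamma,(m+2)/3)$. There is a $c>0$ such that, for every $K\ge1$, inequality (3.8) holds for some run with $m$ blocks, $A_i=H=I$ and $G=MM^T$.*

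**Proof.** For these data, $\|v\|_G=\|M^Tv\|$ and
$$M^Tv=\Big(\sum_{j\ge2}x_j,\ \sum_{j\ge3}x_j,\ \dots,\ x_m,\ \lambda\Big).$$
The contractive step is
$$M^Tv^{k+1}=M^Tv^k-\alpha_kr^k,\qquad\alpha_k=\gamma\varphi(r^k)/\|r^k\|^2.\tag{3.9}$$
We take $b=0$. By (3.1) and (3.3), we can choose $\alpha>3/2$ such that
$$\tfrac34I\prec P\prec\tfrac{m+2}4I.\tag{3.10}$$

*One frequency.* Complex spaces are regarded as real spaces of twice the dimension. For small $\omega$, we seek an isometry $E$, with block rows $E_2,\dots,E_m,E_\lambda$, and a problem such that for all $d$,
$$M^Tv=EZ_\omega d\quad\Longrightarrow\quad r=Ed\ \text{ and }\ \varphi(r)=d^\dagger P_\omega d.\tag{3.11}$$
Put $E_{m+1}=0$. The values of $v$ and $r$ in (3.11) correspond to $\tilde x_i=U_id$ and $\hat\lambda_i=V_id$, where
$$U_i=(E_i-E_{i+1})Z_\omega-E_i\quad(i\ge2),\qquad U_1=E_\lambda-\sum_{i\ge2}U_i,$$
$$V_i=E_\lambda(Z_\omega-I)-\sum_{j=i+1}^mE_j\quad(i\ge1).$$
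If $U_i^\dagger V_i=0$ for all $i$, then (2.4) holds with $\theta_i=0$ and $\mathcal X_i=\operatorname{range}U_i$. The subproblems are strongly convex, so this is the unique ADM output.

These equations involve only the Gram matrix of the blocks of $E$. Let $\Pi$ be the orthogonal projector onto the constant vectors of $\mathbb R^{m-1}$. We seek the Gram matrix in the form
$$E_\lambda^\dagger E_\lambda=\Phi,\qquad E_i^\dagger E_\lambda=C_i,$$
$$(E_i^\dagger E_j)_{i,j=2}^m=\Pi\otimes\Gamma+\frac{I-\Pi}{m-2}\otimes(I-\Phi-\Gamma).$$
The unknowns are Hermitian matrices $\Phi,\Gamma$ and arbitrary complex square matrices $C_2,\dots,C_m$. This form guarantees $E^\dagger E=I$.

Summation by parts gives
$$S:=\sum_{i=1}^mU_i^\dagger V_i=\Phi Z_\omega+Z_\omega^\dagger(I-\Phi)-W,$$
where
$$W=\Phi+\sum_{i\ge2}C_i^\dagger+\sum_{2\le j\le i\le m}E_i^\dagger E_j.$$
By (2.1), $\varphi(Ed)=\operatorname{Re}d^\dagger Wd$. Also,
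$$S+S^\dagger=2P_\omega-(W+W^\dagger),\qquad W+W^\dagger=I+\Phi+(m-1)\Gamma+\sum_{i\ge2}(C_i+C_i^\dagger).$$
Thus both conclusions in (3.11) follow from the system
$$\omega^2U_i^\dagger V_i=0\quad(2\le i\le m),\qquad\omega(S-S^\dagger)=0,\qquad S+S^\dagger=0.$$

This is a square system of real affine equations in $(C_2,\dots,C_m,\Phi,\Gamma)$. Since $\omega Z_\omega\to\mathrm i\alpha I$ and $P_\omega\to P$, its coefficients converge as $\omega\to0$. With $C_{m+1}=0$, the limit system is
$$C_i=C_{i+1},\qquad2\Phi=I,\qquad2P=I+\Phi+(m-1)\Gamma+\sum_{i\ge2}(C_i+C_i^\dagger).$$
It has the unique solution
$$C_i=0,\qquad\Phi=\tfrac12I,\qquad\Gamma=\frac{2P-\frac32I}{m-1}.$$
By (3.10), $0\prec\Gamma\prec\frac12I$, so the corresponding Gram matrix is positive definite. For all small $\omega$, the system therefore has a solution with a positive definite Gram matrix. Factoring that matrix gives $E$.

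*The scalar part.* Apply Lemma 3.2 with this $\alpha$, with $\nu=1/2$, and with $\omega_0$ small enough for the preceding construction. Consider the problem with $\mathcal X_i=\mathbb R$ for all $i$, with $\theta_i=0$ for $i\ne2$, and with a convex function $\theta_2$ satisfying
$$\theta_2'\big(\sqrt2J(\delta)\big)=\delta/\sqrt2\qquad(\delta\in\mathbb R).$$
Let $e_0=(1,-1,0,\dots,0)^T/\sqrt2$. If $M^Tv=z_ke_0$, then $r=\delta_ke_0$ satisfies (2.4). Indeed, $\tilde x_2=\sqrt2(z_k-\delta_k/2)$ and $\hat\lambda_2=\delta_k/\sqrt2$, all other $\hat\lambda_i$ vanish, and $\tilde x_1$ is fixed by $\sum_i\tilde x_i=0$. Moreover, $\varphi(r)=\delta_k^2/2$.

Now take the direct sum of this problem and the problems for $\omega_1,\dots,\omega_N$. The origin is a saddle point. Start from the isometric image of $(u^0,z_0)$. By (3.5), (3.9) and (3.11), the step size equals $\alpha$ and the run follows (3.4) up to iteration $K$. Since $\mu\ge1/2$, inequality (3.8) follows from (3.6). □

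### 3.4 The optimal exponent

**Lemma 3.3.**

1. *If $\gamma\kappa>2$, then some $\epsilon<1$ is an obstruction.*
2. *For fixed $\gamma$ and large $\kappa$, there is an obstruction with $\chi/\epsilon=\ln\kappa-\ln\ln\kappa-\ln\ln\ln\kappa+O(1)$.*
3. *Fix $\kappa>1$ and $\epsilon\in(0,1)$. Then $\epsilon$ is an obstruction for all $\gamma$ close enough to $2$.*

**Proof.** *Assertion 1.* Take $s_0=1$, $2/\gamma-1<a_+<\kappa-1$, and $a_-$ small. The function $\gamma f'-(2-\gamma)f$ is bounded below by a positive constant on $(0,1)$, and it is integrable on $(1,\infty)$. Hence $\mathcal I(f)\to+\infty$ as $\epsilon\uparrow1$.

*Assertion 2.* Let $\Lambda=\ln\kappa$, and choose
$$a_-=1-\frac1\Lambda,\qquad a_+=\frac\kappa{2\Lambda},\qquad s_0=\frac{\ln\Lambda}{a_+}.$$
Then $(1+a_+)/(1-a_-)=\Lambda+\kappa/2<\kappa$. Use $s^{-\epsilon}\ge s_0^{-\epsilon}$ for $s<s_0$, and $s^{-\epsilon}\le(s-s_0)^{-\epsilon}$ for $s>s_0$. Since $\int_0^\infty s^{-\epsilon}e^{-s}ds\le1/(1-\epsilon)$, we get
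$$\mathcal I(f)\ge\Big(\gamma-\frac2{a_+}\Big)\Big(1-\frac1\Lambda\Big)s_0^{-\epsilon}-\frac2{a_-(1-\epsilon)}.$$
For large $\kappa$ and $\epsilon\le1/2$, the right side is positive whenever
$$\epsilon\ln(1/s_0)>\chi+2\epsilon+3/\Lambda.$$
This holds for $\epsilon=\chi/(\ln(1/s_0)-3-3/\chi)$, because then $\epsilon\ge\chi/\Lambda$. Finally, $\ln(1/s_0)=\Lambda-\ln\Lambda-\ln(2\ln\Lambda)$.

*Assertion 3.* Fix $a_\pm$ satisfying the first condition in (3.1). We have
$$\int_0^\infty s^{-\epsilon}f'\,ds=\int_0^\infty(s^{-\epsilon}-s_0^{-\epsilon})f'\,ds-s_0^{-\epsilon}e^{-a_+s_0}.$$
The integrand on the right is nonnegative. For large $s_0$, the interval $[s_0+1,s_0+2]$ contributes at least a positive constant times $s_0^{-1-\epsilon}$. So the left side is positive for some $s_0$, and then $\mathcal I(f)>0$ for $\gamma$ near $2$. □

**Theorem 3.3.** *Let $\gamma\in(0,2)$ and $\kappa\ge1$. The worst-case exponents, taken over problems of arbitrary dimension with a saddle point and solvable subproblems, have the following properties.*

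1. *We have $\epsilon_0\le\epsilon^*(\gamma,\kappa)\le1$, and $\epsilon^*(\gamma,\kappa)=1$ if and only if $\gamma\kappa\le2$.*
2. *For fixed $\gamma$ and $\kappa\to\infty$,*
$$\epsilon^*(\gamma,\kappa)=\frac{\ln(2/\gamma)}{\ln\kappa-\ln\ln\kappa+O(\ln\ln\ln\kappa)}.$$
3. *For Gaussian back substitution, fixed $\gamma$ and $m\to\infty$,*
$$\epsilon_m^*(\gamma)=\frac{\ln(2/\gamma)}{\ln m-\ln\ln m+O(\ln\ln\ln m)}.$$
4. *If $m\ge3$ and $\gamma(m+2)>6$, then $0<\epsilon_m^*(\gamma)<1$. For each $m\ge3$ and each $\kappa>1$, both $\epsilon_m^*(\gamma)$ and $\epsilon^*(\gamma,\kappa)$ tend to zero as $\gamma\uparrow2$.*

**Proof.** By Theorems 2.1 and 3.1, $\epsilon^*(\gamma,\kappa)$ is at least every admissible number and at most every obstruction. Assertion 1 now follows from Theorem 2.1, Remark 3.1 and Lemma 3.3(1).

For large $\kappa$, the number $\xi=\ln\kappa-\ln\ln\kappa+3$ satisfies the condition of Lemma 2.4. Hence
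$$\chi/\epsilon^*(\gamma,\kappa)\le\ln\kappa-\ln\ln\kappa+3+\chi.$$
Lemma 3.3(2) supplies the opposite estimate, which proves assertion 2.

By Remark 2.1, $\epsilon_m^*(\gamma)$ is at least every number admissible for $(\gamma,m+1)$. By Theorem 3.2, it is at most every obstruction for $(\gamma,(m+2)/3)$. Replacing $\kappa$ by a quantity comparable to it changes the preceding estimates by $O(1)$, which proves assertion 3. Assertion 4 follows in the same way from Lemma 2.4 and parts 1 and 3 of Lemma 3.3. □

## 4 Discussions

### 4.1 Other measures of accuracy

The quantity $\varphi_k$ controls the usual errors of the last predictor. By (2.1) and (2.4),
$$\Big\|\sum_iA_i\tilde x_i^k-b\Big\|_H\le\sqrt{2\varphi_k},\qquad\operatorname{dist}\big(A_i^T\tilde\lambda^k,\partial\Theta_i(\tilde x_i^k)\big)\le\|H^{1/2}A_i\|\sqrt{2m\varphi_k}.$$
For $w^*\in\mathcal W^*$, the subgradient inequalities together with (2.7) and (2.8) give
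$$0\le\sum_i\big(\theta_i(\tilde x_i^k)-\theta_i(x_i^*)\big)-(\lambda^*)^T\Big(\sum_iA_i\tilde x_i^k-b\Big)\le\|v^0-v^*\|_G\sqrt{\varphi_k/\mu}.$$
Thus the feasibility, stationarity and objective errors are all $O(k^{-\epsilon/2})$ for every admissible $\epsilon$.

### 4.2 Moderate values of $\kappa$

Condition (2.12) can give a better exponent than (1.2). For example, $\epsilon=1/3$ is admissible for $\gamma=1$ and $\kappa=4$. This covers Gaussian back substitution with three blocks and $\gamma=1$, whatever the data.

For each $\epsilon<1$, the maximum of the large bracket in (2.12) over $[0,1]$ is strictly less than $\gamma$. Hence $\epsilon$ remains admissible for $\kappa$ slightly above $2/\gamma$, and $\epsilon^*(\gamma,\kappa)\to1$ as $\kappa\downarrow2/\gamma$.

## 5 Conclusions

The limit $\varphi_k\to0$ in the convergence theorem of [5] has been replaced by an explicit last-iterate bound, for the same algorithm and its whole parameter range. We have determined exactly for which $(\gamma,\kappa)$ the dimension-free $O(1/k)$ rate holds. We have also found the leading two terms of the reciprocal of the optimal exponent, both for large $\kappa$ and for Gaussian back substitution with many blocks.

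Three questions are not settled here. We do not know the exact exponent at a given pair with $\gamma\kappa>2$. For Gaussian back substitution with $m\ge3$, the $O(1/k)$ rate is undecided in the range $2/(m+1)<\gamma\le6/(m+2)$. Finally, our lower bounds use dimensions that grow with $K$, so they leave open the best rate in a fixed dimension.
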